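# Cutoff and total variation Stein factors for the max-stable Ornstein–Uhlenbeck semi-group

Claude

*Autonomous unpublished manuscript*

**Keywords:** max-stable distributions; Mehler formula; cutoff; Stein's method; Fisher information

**Abstract.** Costacèque and Decreusefond base Stein's method for max-stable vectors on a semi-group of Mehler type. We ask how long this semi-group takes to reach equilibrium in total variation. For every dimension, stability index, angular measure and deterministic starting point, we determine the distance to equilibrium at all times up to a universal factor. The transition takes place in a window of universally bounded width around an explicit time, built from a Fisher information and a mean covering time. Cutoff occurs if and only if that time diverges. When it is large, the same time gives to first order the size of the Stein solution over test functions with values in $[0,1]$. For the logistic model started at the origin, we find cutoff profiles that interpolate between a Gaussian and a Landau profile. The bound on the window extends to the Mehler semi-group of any strictly stable law.

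**Math Subject Classification:** 60G70, 60J25, 60E07

## 1 Introduction

In the generator approach to Stein's method, the target distribution is the equilibrium of a Markov semi-group, and the Stein solution is the time integral of the deviation from equilibrium. Let $Z\sim\mathcal{MS}(\alpha,\nu)$ be a max-stable vector in $\mathbf R_+^d$ with standard $\alpha$-Fréchet marginals and angular measure $\nu$. Costacèque and Decreusefond [5] attached to it the semi-group
$$
\mathbf P_th(x)=\mathbb E[h(X_t^x)],\qquad X_t^x=e^{-t/\alpha}x\oplus(1-e^{-t})^{1/\alpha}Z,
$$
where $\oplus$ is the coordinate-wise maximum. In [4] they bound the Stein solution for smooth Lipschitz functions and for indicators of orthants.

These bounds leave open what happens for arbitrary events. Set
$$
\Delta_x(t)=\mathrm d_{\mathrm{TV}}(X_t^x,Z),\qquad t_{\rm mix}(\varepsilon)=\inf\{t>0:\Delta_x(t)\le\varepsilon\}.
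$$
Which feature of $\nu$ determines $t_{\rm mix}$, and is the convergence abrupt in high dimension? A sequence of such problems is said to exhibit *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(\varepsilon')\to1$ for all $\varepsilon,\varepsilon'\in(0,1)$. The Poincaré and modified logarithmic Sobolev inequalities of [5] do not settle the question. For $x\ne0$, the law of $X_t^x$ has at every time a part that is singular with respect to the law of $Z$.

Cutoff is well understood for the Gaussian Ornstein–Uhlenbeck process in high dimension, see [3]. For Lévy noise it has been studied in fixed dimension as the noise vanishes [1]. The closest general result is due to Salez [14]: a reversible diffusion with curvature at least $\kappa>0$, started from a point, satisfies $t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)\le3/(\kappa\varepsilon^2)$. His proof uses reversibility, the chain rule and a density with respect to equilibrium, and all three fail here. We know of no earlier result on cutoff for the max-stable semi-group.

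Our answer involves two quantities. Let $I_\nu$ be the Fisher information at $s=1$ of the family of laws of $s^{1/\alpha}Z$. It always exists and lies in $[1,d]$. Let
$$
W_x=\max_j\,(x^j/Z^j)^\alpha,\qquad M_x=\mathbb E[W_x],\qquad T_x=\log\big(\sqrt{I_\nu}+M_x\big).
$$
We prove in Theorem 7 that, for all $d,\alpha,\nu$, all $x\in\mathbf R_+^d$ and all $t>0$,
$$
1-298\,e^{t-T_x}\le\Delta_x(t)\le2\,e^{T_x-t}.
$$
The same theorem gives $\Delta_x(t)$ within a factor $67$ at every time. Cutoff occurs exactly when $T_x\to\infty$, and neither exponential rate above can be improved. We then show that the supremum of the Stein solution at $x$, over test functions with values in $[0,1]$, is $T_x+O(\log T_x)$ as $T_x\to\infty$.

The proofs take place in the algebra of measures under max-convolution, where self-similarity turns three classical devices into dimension-free estimates. The first is the splitting behind Mineka's coupling [11] and the zero–two law [12]. The second is Marchaud's comparison of first and second differences. The third is Glaeser's inequality for non-negative functions [8]. A related bound on the Fisher information of a sum of three real random variables appears in Bobkov, Chistyakov and Götze [2].

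Section 2 introduces the algebra and the Fisher information. Section 3 proves the main estimates. Section 4 applies them to the Stein solution, the logistic model and other stable laws.

## 2 Notations and preliminaries

Inequalities between vectors are coordinate-wise. We have $\mathbb P(Z\le z)=e^{-V(z)}$, with
$$
V(z)=\int\max_j\frac{u^j}{(z^j)^\alpha}\,\mathrm d\nu(u),\qquad\int u^j\,\mathrm d\nu(u)=1 .
$$
The bijection $x\mapsto x^\alpha$ conjugates the semi-group of index $\alpha$ with that of index $1$, and it preserves all the quantities defined above. **We therefore take $\alpha=1$ in all proofs.** As in [4], we write $\gamma_t=e^t-1$.

For finite signed measures $\sigma,\tau$ on $\mathbf R_+^d$, let $\sigma\tau$ be the image of $\sigma\otimes\tau$ under $\oplus$. This product is commutative, has unit $1=\delta_0$, and satisfies $\|\sigma\tau\|\le\|\sigma\|\|\tau\|$ for the total variation norm. For probability measures,
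$$
\mathrm d_{\rm TV}(\sigma,\tau)=\tfrac12\|\sigma-\tau\|=1-\|\sigma\wedge\tau\|.
$$

Let $m_s$ be the law of $sZ$. Max-stability reads $m_sm_r=m_{s+r}$. Dilations preserve the norm, so
$$
\|m_{s+r}-m_s\|=\omega(r/s),\qquad\text{where }\omega(r):=\|m_{1+r}-m_1\|. \tag{1}
$$
Dilating $X_t^x$ and $Z$ by $e^t$ gives
$$
\Delta_x(t)=\tfrac12\|m_{\gamma_t}(\delta_x-m_1)\|. \tag{2}
$$
In particular $\Delta_x$ is non-increasing, and $\Delta_0(t)=\frac12\omega(1/\gamma_t)$.

By the de Haan–LePage representation [13], $m_s$ is the law of the maximum of a Poisson process with intensity $s\mu$, where $\mu([0,z]^c)=V(z)$. The positive $j$-th coordinates of its points have the diffuse intensity $sr^{-2}\mathrm dr$. Hence, almost surely, each coordinate of the maximum is attained by exactly one point. Following [7], we call these points *extremal*. Let $N\in\{1,\dots,d\}$ be their number when $s=1$.

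The likelihood computation below is of a familiar kind [7, 15]. We include it because we make no assumption on $\nu$.

**Lemma 1.** *The map $s\mapsto m_s$ is infinitely differentiable in norm on $(0,\infty)$. The density of $m_s$ with respect to $m_1$ is*
$$
p_s(z)=e^{-(s-1)V(z)}\sum_{k=1}^d\mathbb P(N=k\mid Z=z)\,s^k .
$$
*Set $\rho=\partial_sp_s|_{s=1}$, $I_\nu=\mathbb E[\rho(Z)^2]$ and $J=\mathbb E|\rho(Z)|$. Then*
$$
1\le I_\nu\le\mathbb E[N]=\mathbb E[V(Z)]\le d,\qquad J\ge2/e .
$$

*Proof.* Let $D_k$ be the set of tuples $(y_1,\dots,y_k)$ such that $y=y_1\oplus\dots\oplus y_k$ has positive coordinates and each $y_i$ strictly exceeds all the others in some coordinate. Almost surely, $k$ distinct points are exactly the extremal points if and only if they form an element of $D_k$ and every other point lies in $[0,y]$. By the multivariate Mecke formula [10], the probability under intensity $s\mu$ that there are $k$ extremal points and that the maximum lies in $A$ is
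$$
\frac{s^k}{k!}\int_{D_k}\mathbf 1_A(y)\,e^{-sV(y)}\,\mathrm d\mu^{\otimes k}.
$$
So the joint law of the maximum and the number of extremal points has density $s^ke^{-(s-1)V(z)}$ with respect to the law of $(Z,N)$. This gives $p_s$, and also
$$
\mathbb E\big[s^Ne^{-(s-1)V(Z)}\big]=1,\qquad s>0.
$$
Since $N\le d$, it follows that $\mathbb E[e^{\theta V(Z)}]<\infty$ for all $\theta<1$. We may therefore differentiate in $L^1$ as often as we wish.

Two differentiations at $s=1$ give $\mathbb E[N-V(Z)]=0$ and $\mathbb E[(N-V(Z))^2]=\mathbb E[N]$. As $\rho(Z)=\mathbb E[N-V(Z)\mid Z]$, Jensen's inequality gives $I_\nu\le\mathbb E[N]$.

Finally, the law of $sZ^j$ has density $se^{-(s-1)/z}$ with respect to that of $Z^j$. Thus
$$
\mathbb E[\rho(Z)\mid Z^j]=1-1/Z^j. \tag{3}
$$
The variable $1/Z^j$ is standard exponential, so Jensen's inequality gives both lower bounds. ∎

## 3 Convergence to equilibrium

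### 3.1 The width of the window

We first show that any fixed overlap with equilibrium becomes almost complete after a bounded time.

**Theorem 2.** *For all $x\in\mathbf R_+^d$, $t>0$ and integers $k\ge0$,*
$$
\Delta_x\big(\log(1+ke^t)\big)^2\,\big(1-\Delta_x(t)\big)\le\frac1{k+1}. \tag{4}
$$
*Consequently, for $\varepsilon\in(0,1/2)$,*
$$
t_{\rm mix}(\varepsilon)\le t_{\rm mix}(1-\varepsilon)+\log(2/\varepsilon^3). \tag{5}
$$

*Proof.* Write $a=\delta_x$, $b=m_1$, $s=\gamma_t$ and $p=1-\Delta_x(t)$. We may assume $p>0$. By (2), the measure $am_s\wedge bm_s$ has mass $p$. Let $\varphi$ be its density with respect to $am_s$, with $0\le\varphi\le1$, and set
$$
\sigma(\mathrm dz)=\varphi(x\oplus z)\,m_s(\mathrm dz).
$$
Then $\sigma\le m_s$ and $a\sigma=am_s\wedge bm_s$. So $\sigma$ has mass $p$, and both $a\sigma$ and $b\sigma$ are dominated by $bm_s=m_{e^t}$. Hence
$$
m_{e^t}=\sigma c+\tau,\qquad c=\frac{a+b}2,
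$$
with $\tau\ge0$ of mass $1-p$. For $j\ge0$,
$$
c^j(a-b)=2^{-j}\sum_{i=0}^{j+1}\Big[\binom j{i-1}-\binom ji\Big]a^ib^{j+1-i}.
$$
The binomial coefficients are unimodal, so this measure has norm at most $2^{1-j}\binom j{\lfloor j/2\rfloor}\le2/\sqrt{j+1}$.

Now expand $m_{ke^t}=(\sigma c+\tau)^k$. If $K$ is binomial with parameters $(k,p)$, we obtain
$$
\tfrac12\|m_{ke^t}(a-b)\|\le\mathbb E\big[(K+1)^{-1/2}\big]\le\Big(\mathbb E\frac1{K+1}\Big)^{1/2}\le\frac1{\sqrt{(k+1)p}}.
$$
By (2), this is (4).

For $u\ge0$, choose $k+1=\lfloor e^u\rfloor$. Then $1+ke^t\le e^{t+u}$, so $\Delta_x(t+u)^2(1-\Delta_x(t))\le2e^{-u}$. This implies (5). ∎

### 3.2 The case of the origin

To locate the window we need two reverse inequalities. The first compares the $L^2$ and $L^1$ norms of the score.

**Lemma 3.** *We have $\|m_s'\|=J/s$ for all $s>0$, and $J\le\sqrt{I_\nu}\le11J$.*

*Proof.* The identity follows from (1), and $J\le\sqrt{I_\nu}$ is the Cauchy–Schwarz inequality. Differentiate $m_{s_1+\dots+s_n}=m_{s_1}\cdots m_{s_n}$ once in each variable. As for any differentiable semi-group, this gives $m_s^{(n)}=(m'_{s/n})^n$. Hence
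$$
\mathbb E|\partial_s^np_s(Z)|=\|m_s^{(n)}\|\le(nJ/s)^n .
$$
Set $R=1/(4J)$, so that $R\le e/8$ by Lemma 1, and let $B(z)=\sup_{|s-1|\le R}|\partial_s^2p_s(z)|$. Since $\int_{1-R}^{1+R}s^{-3}\mathrm ds=2R(1-R^2)^{-2}\le3R$,
$$
\mathbb E[B(Z)]\le\|m_1''\|+\int_{1-R}^{1+R}\|m_s'''\|\,\mathrm ds\le4J^2+81J^3R\le25J^2 .
$$
We now use the positivity of $p_s$. For $0<r\le R$, Taylor's formula gives $0\le p_{1\pm r}\le1\pm r\rho+r^2B/2$, whence
$$
|\rho|\le\frac1r+\frac{rB}2 .
$$
Take $r=\sqrt{2/B}$ where $B\ge2/R^2$, and $r=R$ elsewhere. We get $\rho^2\le2B+4/R^2$ everywhere. Therefore $I_\nu\le50J^2+64J^2\le121J^2$. ∎

The second shows that $\omega$ stays comparable to its tangent at $0$ until it reaches order one.

**Lemma 4.** *For all $r>0$ we have $\omega(r)\le Jr$. If $\omega(r)<1$, then*
$$
Jr\le\Phi(\omega(r)),\qquad\text{where }\Phi(w)=\frac w{(1-w)^2}.
$$

*Proof.* The first bound follows by integrating $\|m_s'\|=J/s$. For the second, put $b=m_{r/2}$. Multiplying the identity $2(1-b)=(1-b^2)+(1-b)^2$ by $m_1=m_{1/2}^2$ gives
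$$
2m_1(1-b)=m_1(1-m_r)+\big(m_{1/2}(1-b)\big)^2 .
$$
By (1), it follows that $2\omega(r/2)\le\omega(r)+\omega(r)^2$. The function $\Phi$ increases on $[0,1)$ and satisfies
$$
\Phi\Big(\frac{w+w^2}2\Big)=\frac{\Phi(w)}2\cdot\frac{1+w}{(1+w/2)^2}\le\frac{\Phi(w)}2 .
$$
By induction, $\omega(2^{-k}r)<1$ and
$$
2^k\omega(2^{-k}r)\le2^k\Phi\big(\omega(2^{-k}r)\big)\le\Phi(\omega(r)).
$$
The left-hand side tends to $Jr$ as $k\to\infty$. ∎

**Theorem 5.** *For all $t>0$,*
$$
\frac16\min\Big(1,\frac J{\gamma_t}\Big)\le\Delta_0(t)\le\frac J{2\gamma_t},\qquad1-\Delta_0(t)\le\frac{27e^t}J. \tag{6}
$$

*Proof.* If $\omega(r)\le1/3$, Lemma 4 gives $Jr\le\frac94\omega(r)$. So in all cases $\frac13\min(1,Jr)\le\omega(r)\le Jr$. Taking $r=1/\gamma_t$ proves the first two inequalities.

Let $p=1-\Delta_0(t)$, which we may assume positive, and let $k=\lfloor36/p\rfloor$. Inequality (4) gives $\omega(1/(ke^t))\le1/3$. By Lemma 4, $J/(ke^t)\le\Phi(1/3)=3/4$. Hence $J\le27e^t/p$. ∎

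After a dilation, the last inequality in (6) reads
$$
\|m_r\wedge m_s\|\le\frac{27s}{J(s-r)},\qquad0<r<s. \tag{7}
$$

### 3.3 The case of an arbitrary starting point

The variable $W_x$ is the smallest $s$ such that $sZ\ge x$. It has the law of the time at which the extremal process with marginals $(m_s)$ first covers $x$. Set $Q_x(t)=\mathbb P(W_x>\gamma_t)$.

**Lemma 6.** *For all $x\in\mathbf R_+^d$ and $t,a>0$,*
$$
\max\big(\Delta_0(t),Q_x(t)\big)\le\Delta_x(t)\le\Delta_0(t)+Q_x(t), \tag{8}
$$
$$
M_x\,\mathbb P(W_x\le a)\le a. \tag{9}
$$

*Proof.* Build $X_t^x$ and $X_t^0$ from the same $Z$. They differ exactly when $W_x>\gamma_t$, which proves the upper bound in (8).

When they differ, $X_t^x$ belongs to $H=\bigcup_j\{z:z^j=e^{-t}x^j\}$. The marginals of $Z$ are diffuse, so $m_1(H)=0$ and $\Delta_x(t)\ge Q_x(t)$. Moreover, for any Borel set $A$,
$$
\mathbb P(X_t^x\in A\cup H)-m_1(A\cup H)\ge\mathbb P(X_t^0\in A)-m_1(A).
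$$
Hence $\Delta_x(t)\ge\Delta_0(t)$.

For an integer $k\ge1$, the vector $kaZ$ has the law of the maximum of $k$ independent copies of $aZ$. If that maximum fails to dominate $x$, so does each copy. Thus $\mathbb P(W_x>ka)\le\mathbb P(W_x>a)^k$, and
$$
M_x\le a\sum_{k\ge0}\mathbb P(W_x>a)^k=\frac a{\mathbb P(W_x\le a)}.\qquad∎
$$

We can now prove the main result.

**Theorem 7.** *Let $d\ge1$, $\alpha>0$, $Z\sim\mathcal{MS}(\alpha,\nu)$, $x\in\mathbf R_+^d$ and $t>0$.*

1. *The distance to equilibrium satisfies*
$$
\Delta_x(t)\le\min\Big(1,\frac{\sqrt{I_\nu}}{\gamma_t}\Big)+\mathbb P(W_x>\gamma_t)\le67\,\Delta_x(t). \tag{10}
$$

2. *With $T_x=\log(\sqrt{I_\nu}+M_x)$,*
$$
1-298\,e^{t-T_x}\le\Delta_x(t)\le2e^{T_x-t}. \tag{11}
$$
*In particular, for $\varepsilon\in(0,1)$,*
$$
T_x-\log\frac{298}{1-\varepsilon}\le t_{\rm mix}(\varepsilon)\le T_x+\log\frac2\varepsilon .
$$

3. *Along any sequence of parameters $(d,\alpha,\nu,x)$, cutoff occurs if and only if $T_x\to\infty$.*

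*Proof.* 1. Theorem 5 and Lemma 3 give $\Delta_0(t)\le\min(1,\sqrt{I_\nu}/\gamma_t)\le66\Delta_0(t)$. We conclude with (8).

2. By (10) and Markov's inequality, $\Delta_x(t)\le e^{T_x}/\gamma_t$. This proves the upper bound when $e^t\ge2$. When $e^t<2$ the bound is trivial, because $T_x\ge0$.

For the lower bound, (8), (6) and Lemma 3 give $\sqrt{I_\nu}\,(1-\Delta_x(t))\le297e^t$. Likewise, (8) and (9) give $M_x(1-\Delta_x(t))\le e^t$. Add these two inequalities.

3. Sufficiency follows from point 2. Conversely, suppose that $T_x$ is bounded along a subsequence. Then so is $t_{\rm mix}(1/2)$. But (10) and $I_\nu\ge1$ give $t_{\rm mix}(\varepsilon)\ge\log(1/(67\varepsilon))$ for $\varepsilon<1/67$. For a small enough fixed $\varepsilon$, the ratio of these two times exceeds $2$ along the subsequence. ∎

**Remark 1.** The variables $(Z^j)^{-\alpha}$ are standard exponential, so a union bound gives
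$$
(\max x)^\alpha\le M_x\le(1+\log d)(\max x)^\alpha .
$$
By (3), the covariance of $\rho(Z)$ and $\sum_j(Z^j)^{-\alpha}$ equals $-d$. If this sum has variance at most $Kd$, then $d/K\le I_\nu\le d$. Under that weak dependence condition, with $K$ fixed, cutoff takes place at $\frac12\log d+O(1)$ from every $x\in[0,1]^d$.

## 4 Applications

### 4.1 The Stein solution in total variation

Let $\mathcal H$ be the set of Borel functions from $\mathbf R_+^d$ to $[0,1]$. By (11), the integral
$$
g_h(x)=-\int_0^\infty\big(\mathbf P_th(x)-\mathbb E[h(Z)]\big)\,\mathrm dt,
$$
which defines the Stein solution in [4], converges absolutely for every $h\in\mathcal H$ and every $\alpha>0$. The map $h\mapsto g_h(x)$ is integration against a finite signed measure. So the suprema below are unchanged if $h$ is also required to be smooth with compact support.

**Theorem 8.** *There is a universal constant $C$ such that the following holds for all $d,\alpha,\nu$ and all $x,y\in\mathbf R_+^d$.*

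1. *We have $\sup_{h\in\mathcal H}|g_h(x)-g_h(y)|\le\log(1+M_{x\oplus y})$. If $M_x\ge e$, then*
$$
\sup_{h\in\mathcal H}|g_h(x)-g_h(0)|\ge\log M_x-\log\log M_x-1 .
$$

2. *We have*
$$
T_x-7\log(1+T_x)-C\le\sup_{h\in\mathcal H}|g_h(x)|\le T_x+2 .
$$

*Proof.* For $x\neq0$ and $a>1$, let $L_a=\{z:x\not\le az\}$. From (9) and $X_t^x\ge e^{-t}x$ we get
$$
m_1(L_a)\ge1-\frac a{M_x},\qquad X_t^x\notin L_a\ \text{ for }t\le\log a. \tag{12}
$$

1. When built from the same $Z$, the vectors $X_t^x$ and $X_t^y$ agree as soon as $\gamma_t\ge W_{x\oplus y}$. Hence
$$
|g_h(x)-g_h(y)|\le\mathbb E[\log(1+W_{x\oplus y})]\le\log(1+M_{x\oplus y}).
$$
The function $h=\mathbf 1_{L_a}$ is non-increasing. So $\mathbf P_th(0)\ge\mathbf P_th(x)$ and $\mathbf P_th(0)\ge m_1(L_a)$ for all $t$. By (12), $g_h(x)-g_h(0)\ge(1-a/M_x)\log a$. Take $a=M_x/\log M_x$.

2. Write $T=T_x$. By (11), $\int_T^\infty\Delta_x(t)\,\mathrm dt\le2$. This gives the upper bound. It also gives, for any Borel set $A$,
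$$
g_{\mathbf 1_A}(x)\ge T\,m_1(A)-\int_0^T\mathbb P(X_t^x\in A)\,\mathrm dt-2. \tag{13}
$$
We need a single set $A$ that separates $X_t^x$ from $Z$ for most times $t\le T$. By enlarging $C$, we may assume that $T$ exceeds any given universal constant.

Put $a=M_x/T$ and $t_0=\log\max(1,a)$. Let $A_1=L_a$ if $a>1$, and $A_1=\mathbf R_+^d$ otherwise. By (12), $m_1(A_1^c)\le1/T$, and $X_t^x\notin A_1$ for $t<t_0$. If $M_x\ge e^T/2$, then $T-t_0\le\log(2T)$, and (13) with $A=A_1$ concludes the proof.

Otherwise $\sqrt{I_\nu}\ge e^T/2$, so $e^T/22\le J\le e^T$. Set
$$
\eta=T^6/J,\qquad\delta=T^3/J,\qquad n=\lceil T^2\rceil,\qquad t_1=\log(1/\eta).
$$
For large $T$ we have $\eta<1$, $n\delta\le1$ and $0\le T-t_1\le\log(22T^6)$. Consider the occupation measure
$$
\lambda=\int_0^{t_1}m_{1-e^{-t}}\,\mathrm dt=\int m_s\,w(s)\,\mathrm ds,\qquad w(s)=\frac{\mathbf 1_{[0,1-\eta]}(s)}{1-s}.
$$
Its mass is at most $T$. The function $w$ has total variation $2/\eta$ on $\mathbf R$, so $\|\lambda m_r-\lambda\|\le2r/\eta$.

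We claim that $p:=\|\lambda\wedge m_1\|\le59/T$. For $1\le i\le n$, the measure $(\lambda\wedge m_1)m_{i\delta}$ has mass $p$ and is dominated by both $\lambda m_{i\delta}$ and $m_{1+i\delta}$. Therefore
$$
\|\lambda\wedge m_{1+i\delta}\|\ge p-2n\delta/\eta=p-2n/T^3 .
$$
On the other hand, (7) gives $\|m_{1+i\delta}\wedge m_{1+j\delta}\|\le54/T^3$ for $1\le i<j\le n$. For non-negative numbers one has
$$
\sum_i\min(l,a_i)\le l+\sum_{i<j}\min(a_i,a_j),
$$
as is seen by isolating the largest $a_i$. Applying this to densities and integrating, we get
$$
np-2n^2/T^3\le T+27n^2/T^3 .
$$
Since $T^2\le n\le2T^2$, the claim follows.

The Hahn decomposition provides a set $A_2$ with $\lambda(A_2)+m_1(A_2^c)=p$. For $A=A_1\cap A_2$ we have $Tm_1(A)\ge T-60$, and
$$
\int_0^T\mathbb P(X_t^x\in A)\,\mathrm dt\le\int_0^T\mathbb P(X_t^0\in A_2)\,\mathrm dt+\int_{t_0}^\infty Q_x(t)\,\mathrm dt .
$$
The first term on the right is at most $p+\log(22T^6)$. By Markov's inequality, $Q_x(t)\le(1+M_x)e^{-t}\le(1+T)e^{t_0-t}$. As also $Q_x\le1$, the second term is at most $1+\log(1+T)$. Inserting these bounds in (13) completes the proof. ∎

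**Remark 2.** By point 1 and Remark 1, the oscillation of $g_h$ on $[0,1]^d$ is at most $\log(2+\log d)$, whatever $\nu$ is. For independent coordinates, $M_{(1,\dots,1)}=\sum_{j\le d}1/j$, so this bound is asymptotically attained. Thus no dimension-free bound on this oscillation exists in total variation, and the worst case is $(1+o(1))\log\log d$.

### 4.2 The logistic model

Let $\beta\in(0,1)$ and $V(z)=\big(\sum_j(z^j)^{-\alpha/\beta}\big)^\beta$. Let $U$, $\xi$ and $G$ be independent, with $U$ uniform on $(0,\pi)$, $\xi$ standard exponential and $G$ standard Gaussian. Set
$$
\psi_1(v)=\log\frac v{\sin v}-v\cot v,\qquad\Lambda=\psi_1(U)-\log\xi .
$$
The law of $\Lambda$ is the Landau distribution, a totally skewed $1$-stable law.

**Theorem 9.** *Consider the logistic model and set $\ell=(1-\beta)+d^{-1/2}$.*

1. *There is a universal $c>0$ such that*
$$
c\min\big(d,(1-\beta)^{-2}\big)\le I_\nu\le\min\big(d,(1-\beta)^{-2}\big).
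$$
*Hence $T_0=\log(1/\ell)+O(1)$, and there is cutoff from the origin if and only if $d\to\infty$ and $\beta\to1$.*

2. *If $\ell\to0$ and $(1-\beta)/\ell\to\theta\in[0,1]$, then for every $u\in\mathbf R$,*
$$
\Delta_0\big(\log(1/\ell)+u\big)\longrightarrow F_\theta(u):=\mathrm d_{\rm TV}(Y_\theta,Y_\theta+e^{-u}),\qquad Y_\theta=\theta\Lambda+(1-\theta)G .
$$

3. *For all sufficiently negative $u$, we have $1-F_1(u)\ge e^u/3$.*

*Proof.* Let $S>0$ have Laplace transform $e^{-r^\beta}$. Let $\xi_1,\dots,\xi_d$ be independent standard exponentials, independent of $S$, with sum $\Gamma_d$. Conditioning on $S$ shows that we may take $Z^j=(S/\xi_j)^\beta$.

The vector $((sZ^j)^{-1/\beta})_j$ is the product of its sum $\Gamma_d/(s^{1/\beta}S)$ and an independent uniform point of the simplex. So the family $(m_s)$ has the same total variation distances and Fisher information as the family $Y+\log s$, where $Y=\beta\log(S/\Gamma_d)$.

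Kanter [9] proved that $S$ has the law of $(a_\beta(U)/\xi)^{(1-\beta)/\beta}$, with
$$
a_\beta(v)=\Big(\frac{\sin\beta v}{\sin v}\Big)^{1/(1-\beta)}\frac{\sin((1-\beta)v)}{\sin\beta v}.
$$
Put $\psi_\beta=\log(a_\beta/(1-\beta))$, and note that $\psi_\beta\to\psi_1$ pointwise as $\beta\to1$. After subtracting a constant, we may take
$$
Y=(1-\beta)\big(\psi_\beta(U)-\log\xi\big)-\beta\log(\Gamma_d/d),
$$
with $U,\xi,\Gamma_d$ independent. Integrating $\|m_s'\|=J/s$ gives
$$
\mathrm d_{\rm TV}(Y,Y+r)\le J|r|/2. \tag{14}
$$

1. The Fisher information of $-\log\xi$ for location is $1$, and adding an independent variable cannot increase Fisher information. So $I_\nu\le(1-\beta)^{-2}$. The bound $I_\nu\le d$ is in Lemma 1.

For $\beta<1/2$, the lower bound follows from $I_\nu\ge1$. Suppose $\beta\ge1/2$. The laws of $\psi_\beta(U)$ depend continuously on $\beta\in[1/2,1]$, so they are tight. The laws of $\sqrt d\log(\Gamma_d/d)$ are tight too. Hence $\mathbb P(|Y|\le b\ell)\ge3/4$ for a universal $b$. Then $\mathrm d_{\rm TV}(Y,Y+3b\ell)\ge1/2$, and (14) gives $\sqrt{I_\nu}\ge J\ge1/(3b\ell)$.

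2. By the central limit theorem, $Y/\ell$ converges in law to $Y_\theta$. Point 1 gives $J\ell\le2$, so by (14) the densities of $Y/\ell$ are equicontinuous in $L^1$ under translation. By the Kolmogorov–Riesz compactness theorem, the convergence holds in total variation. It remains to note that
$$
\Delta_0(t)=\mathrm d_{\rm TV}\big(Y,Y+\log(1-e^{-t})\big),\qquad-\ell^{-1}\log(1-\ell e^{-u})\to e^{-u}.
$$

3. We have $\psi_1'(v)=\big((1-v\cot v)^2+v^2\big)/v>0$. As $v\to\pi$, $\psi_1(v)\sim\pi/(\pi-v)$ and $\psi_1'(v)\sim\pi/(\pi-v)^2$. So $\psi_1(U)$ has a density $f$ with $f(y)\sim y^{-2}$ at $+\infty$. Adding $-\log\xi$ cannot increase total variation distances. With $r=e^{-u}\to\infty$, we find
$$
1-F_1(u)\ge\int_r^\infty\min\big(f(y),f(y+r)\big)\,\mathrm dy\sim\frac1{2r}.\qquad∎
$$

**Remark 3.** Point 3 shows that the rate $e^{t-T_x}$ in (11) cannot be improved uniformly over $\nu$ and $d$. The rate $e^{T_x-t}$ cannot be improved either, by (10) at $x=0$.

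The model also shows that $I_\nu$ cannot be replaced by the mean number of extremal points. Indeed,
$$
\mathbb E[N]=\mathbb E\big[(\Gamma_d/S)^\beta\big]=\frac{\Gamma(d+\beta)}{\Gamma(d)\Gamma(1+\beta)} .
$$
For fixed $\beta$ this grows like $d^\beta$, while the mixing time from the origin stays bounded in $d$.

### 4.3 Other stable laws

The bound on the window does not depend on the operation being a maximum. We state it in a setting modelled on the convex cones of Davydov, Molchanov and Zuyev [6].

**Corollary 10.** *Let $(E,+)$ be a commutative monoid with a $\sigma$-field for which addition is measurable. Let $(D_s)_{s>0}$ be measurable automorphisms with $D_sD_r=D_{sr}$. Let $Z$ be a random element of $E$ such that $D_sZ+D_rZ'$ has the law of $D_{s+r}Z$ for all $s,r>0$, where $Z'$ is an independent copy of $Z$. Then (4) and (5) hold for*
$$
X_t^x=D_{e^{-t}}x+D_{1-e^{-t}}Z,
$$
*for every $x\in E$, the mixing times being possibly infinite.*

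*Proof.* Let $m_s$ be the law of $D_sZ$, and multiply measures by convolution on $E$. Applying $D_{e^t}$ gives (2). The proof of Theorem 2 used only (2), commutativity and the relation $m_sm_r=m_{s+r}$. ∎

Take for instance $E=\mathbf R^d$ and $D_sx=s^{1/\alpha}x$, with $\alpha\in(0,2]$. The corollary covers the equation $\mathrm dX_t=-\alpha^{-1}X_t\,\mathrm dt+\mathrm dL_t$, where $L$ is any strictly $\alpha$-stable Lévy process. Any sequence of such processes, started from deterministic points, exhibits cutoff with a bounded window as soon as $t_{\rm mix}(1/2)$ is finite and tends to infinity.
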